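# Dirichlet Problems on Point Clouds from Boundary Tests with a Fixed Number of Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundary test that inspects only the $k$ nearest neighbors of each sample point, with $k$ fixed, flags a positive fraction of the interior. Almost every point it reports is a false positive. We show that in dimension $d\ge3$ such a test can nevertheless impose the Dirichlet condition. The eigenvectors of the normalized graph Laplacian, constrained to vanish at all flagged points, converge uniformly to the Dirichlet eigenfunctions of the domain if the graph bandwidth satisfies $n^{-1/(d+2)}\ll\varepsilon\ll n^{-1/(2d)}$. Both ends of this range are critical. A Robin condition appears at the upper end and a density-dependent potential at the lower end, and we identify both coefficients. We give applications to Poisson equations and data depth.

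### Notation

- $\Omega$, $d_\Omega$, $\nu$: the domain, the distance to $\partial\Omega$, and the inward unit normal.
- $\mathcal X$: the sample of $n$ points, drawn from the density $\rho$.
- $\partial\mathcal X$, $\mathcal Y$: the flagged and the unflagged points.
- $k$: the number of neighbors used by the test.
- $\varepsilon$: the bandwidth of the graph. We write $f_\varepsilon=\varepsilon^{-d}f(\cdot/\varepsilon)$.
- $S_t$: the strip $\{x\in\overline\Omega: d_\Omega(x)\le t\varepsilon\}$.
- $p$, $q=1-p$, $\beta$, $\varsigma$: constants of the test, see (1.3) and (1.4).

## 1. Introduction

How accurate must a boundary test be if its purpose is to set boundary conditions on a point cloud?

Calder, Park and Slepčev [6] introduced a test that identifies a boundary strip, and used it to solve PDEs on graphs. Their guarantees call for roughly $n^{2/(d+2)}$ neighbors per point, and their PDE results assume that no point deep in the interior is flagged. On image data, however, they use ten neighbors and flag a tenth of the sample. The principal Dirichlet eigenvector of the normalized graph Laplacian still gives a convincing notion of data depth. This leads us to ask what that eigenvector converges to when the number of neighbors in the test stays fixed.

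With $k$ fixed, a proportion $p>0$ of the points in every part of the domain is flagged. A random walk on the graph is killed after about $1/p$ steps, wherever it starts. One might expect the shape of the domain to be lost. We prove that the limit is still the Dirichlet eigenfunction of $\Omega$.

The reason is scale invariance. If the threshold of the test is proportional to the neighborhood radius, the false positive rate does not depend on the density, and a constant killing rate does not change eigenvectors. What remains is a small excess of flags within distance $O(n^{-1/d})$ of $\partial\Omega$, together with the fluctuations of the false positives. The excess enforces the Dirichlet condition when $\varepsilon^2\ll n^{-1/d}$. The fluctuations are harmless when $n\varepsilon^{d+2}\gg1$. These requirements are compatible exactly when $d\ge3$.

### 1.1. Setting

Let $d\ge3$, and let $\Omega\subset\mathbb R^d$ be open, bounded and connected, with smooth boundary. Let $\mathcal X$ consist of $n$ i.i.d. points with a positive density $\rho\in C^\infty(\overline\Omega)$.

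The kernel $\eta$ is a smooth, radial, radially nonincreasing probability density on $\mathbb R^d$. It vanishes for $|z|\ge1$ and is positive for $|z|\le\frac12$. We put $\sigma=\int z_1^2\eta\,dz$. The random walk Laplacian is
$$\mathcal Lu(x)=u(x)-\frac1{\deg(x)}\sum_{y\in\mathcal X}\eta_\varepsilon(x-y)u(y),\qquad \deg(x)=\sum_{y\in\mathcal X}\eta_\varepsilon(x-y).\tag{1.1}$$

### 1.2. Boundary tests with a fixed number of neighbors

A *test* is a symmetric Borel function $T(y_1,\dots,y_k)\in\{0,1\}$ that is unchanged when one dilation or orthogonal map is applied to all the $y_j$. The flag of a point $x$ is $\xi(x)=T(y_1,\dots,y_k)$, where $x+y_1,\dots,x+y_k$ are its $k$ nearest neighbors. We set $\partial\mathcal X=\{\xi=1\}$ and $\mathcal Y=\mathcal X\setminus\partial\mathcal X$.

**First-order test.** This is the test of [6], with a threshold proportional to the radius:
$$T=1\iff \max_j\,(-y_j\cdot\hat\nu)<\theta\max_j|y_j|,\qquad \hat\nu=\frac{y_1+\dots+y_k}{|y_1+\dots+y_k|}.\tag{1.2}$$

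**Hull test.** Here $T=1$ if $0$ lies outside the convex hull of $y_1,\dots,y_k$.

For $t\ge0$ let $K_t=B(0,1)\cap\{y\cdot e_d>-t\}$ and $\Phi(t)=t|K_t|^{-1/d}$. The function $\Phi$ is increasing, because the sets $K_t/t$ decrease. Let $P(t)$ be the probability that $T=1$ for $k$ independent uniform points of $K_t$. The *false positive rate* and the *boundary excess* are
$$p=P(1),\qquad \beta=\frac{\Gamma(k+1+1/d)}{k!}\int_0^1(P(t)-p)\,d\Phi(t).\tag{1.3}$$

**Assumption 1.1.** $p>0$ and $\beta>0$.

The second condition implies $q=1-p>0$. The following is proved in Appendix A.

**Proposition 1.2** (Admissible tests).

(i) *For each $\theta_0\in(0,1)$ there is $k_0(d,\theta_0)$ such that the first-order test satisfies Assumption 1.1 whenever $k\ge k_0$, $\theta\ge\theta_0$ and $p\le\frac12$. For fixed $\theta<1$ the last condition holds for all large $k$.*

(ii) *The hull test satisfies Assumption 1.1 for every $k\ge d+1$.*

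We also need the variance of the flags. For a Poisson process $\mathcal P$ of unit intensity on $\mathbb R^d$, let
$$\varsigma^2=\lim_{R\to\infty}\frac1{|B(0,R)|}\operatorname{Var}\sum_{x\in\mathcal P\cap B(0,R)}(\xi(x)-p).\tag{1.4}$$
The limit exists and is positive, as shown in Appendix B.

### 1.3. The Dirichlet problem and its continuum limit

Let $\Lambda_1\le\Lambda_2\le\cdots$ and $\hat u_1,\hat u_2,\dots$ solve
$$\mathcal L\hat u=\Lambda\hat u\ \text{ on }\mathcal Y,\qquad \hat u=0\ \text{ on }\partial\mathcal X.\tag{1.5}$$
We take the $\hat u_j$ orthonormal for the weights $\deg(x)/(qn^2)$, with $\hat u_1\ge0$, and we put
$$\hat\lambda_j=\frac{2(\Lambda_j-p)}{\sigma q\varepsilon^2}.$$
The limit is governed by the two numbers
$$\alpha=\frac{\beta}{\sigma q}\,\frac{n^{-1/d}}{\varepsilon^2},\qquad \gamma=\frac{2\varsigma^2}{\sigma q^2}\,\frac{1}{n\varepsilon^{d+2}}\sum_{m=1}^\infty\eta^{*m}(0),\tag{1.6}$$
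where $\eta^{*m}$ is the $m$-fold convolution. The series converges since $d\ge3$.

Let $\lambda_1\le\lambda_2\le\cdots$ and $u_1,u_2,\dots$, orthonormal in $L^2(\rho^2dx)$ and with $u_1\ge0$, solve
$$\mathcal Hu:=-\rho^{-2}\operatorname{div}(\rho^2\nabla u)-\frac\gamma\rho\,u=\lambda u\ \text{ in }\Omega,\qquad \nabla_\nu u=\alpha\rho^{-1/d}u\ \text{ on }\partial\Omega.\tag{1.7}$$
We write $\lambda_j^D,u_j^D$ for the Dirichlet eigenpairs of $-\rho^{-2}\operatorname{div}(\rho^2\nabla\,\cdot)$, which correspond to $\alpha=\infty$ and $\gamma=0$.

**Assumption 1.3.** $c_0n^{-1/(d+2)}\le\varepsilon\le n^{-c_0}$ for some fixed $c_0>0$.

**Theorem 1.4** (Spectral convergence). *Let Assumptions 1.1 and 1.3 hold, and fix $j$. There is $c>0$ such that for large $n$, with probability at least $1-n^{-2}$,*
$$|\hat\lambda_j-\lambda_j|\le n^{-c}.$$
*If $j=1$, or if $|\lambda_i-\lambda_j|\ge c_0$ for all $i\neq j$, then on the same event and with the right choice of sign,*
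$$\max_{\mathcal Y}|\hat u_j-u_j|\le n^{-c}.$$

**Corollary 1.5** (The Dirichlet window). *Let Assumption 1.1 hold, and suppose*
$$n^{-1/(d+2)}\ll\varepsilon\ll n^{-1/(2d)}.\tag{1.8}$$
*Then almost surely $\hat\lambda_j\to\lambda_j^D$ for all $j$. If $\lambda_j^D$ is simple, then also $\max_{\mathcal Y}|\hat u_j-u_j^D|\to0$, up to sign.*

*Conversely, let Assumptions 1.1 and 1.3 hold and let $\rho$ be nonconstant. If $\max_{\mathcal Y}|\hat u_1-u_1^D|\to0$ almost surely, then (1.8) holds.*

For example, in $\mathbb R^3$ the hull test with four neighbors flags seven eighths of the sample. The eigenvectors on the remaining eighth converge to the Dirichlet eigenfunctions of $\Omega$. The bandwidth $(\log n/n)^{1/(d+2)}$ of [6] lies in the window for every $d\ge3$. For $\varepsilon\gg n^{-1/(2d)}$ the theorem gives the Neumann problem.

**Remark 1.6** (Scope). We have not optimized the exponent $c$, and we do not treat $d=2$ or $\varepsilon\ll n^{-1/(d+2)}$. The image experiments of [6] threshold the unscaled distance estimate and use a ten-neighbor graph for the Laplacian as well. They motivate the theorem but are not covered by it.

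### 1.4. Related works

Work on boundary detection, such as [1, 2, 6, 11], aims to decide whether a boundary is present or to label individual points correctly. For spectral convergence of graph Laplacians on closed manifolds, see [5, 9] and the references there. Dirichlet spectra are obtained by Peoples and Harlim [14] and by Bhattacharya [4], who truncate the graph near the true boundary. Convergence with a detected boundary is anticipated, but not proved, in [6]. We know of no earlier convergence result that allows a nonvanishing rate of false positives.

The closest work is that of Calder, Slepčev and Thorpe [7] on the graph Laplace equation with independently labeled points. They show that labels in a boundary strip impose the Dirichlet condition if the labeling rate times the strip width is much larger than $\varepsilon^2$, and are forgotten if it is much smaller. The upper end of (1.8) is the same balance, applied to the excess of flags. They also show that interior labels at a rate much larger than $\varepsilon^2$ pin the solution, as in the theory of perforated domains [8]. Our false positives lie far inside that regime.

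The term $-\gamma/\rho$ is analogous to the effective potential found by Bal [3] for large random potentials. We borrow several other tools:

- Scale-invariant nearest neighbor statistics are known to have limits that do not depend on the density [13].
- The shielding argument for the variance is of the kind used in [12].
- Removing a rough potential by a multiplicative change of unknown is standard for the Anderson model, see [10].
- Interpolation by local averaging goes back to [5], and the truncation argument to De Giorgi and Stampacchia [15].

**Outline.** Section 2 estimates the bias and fluctuations of the flags. Section 3 develops inequalities for functions on $\mathcal Y$. Section 4 proves coercivity and consistency, and Section 5 deduces Theorem 1.4 and Corollary 1.5. Section 6 treats Poisson equations and data depth.

## 2. Preliminary results and estimates for the flagged set

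From now on Assumptions 1.1 and 1.3 hold and $n$ is large. Constants $C,c>0$ do not depend on $n$ or $\varepsilon$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(\log n)^CY$. We use the scales
$$s=n^{-1/d},\quad \ell=s\log n,\quad \kappa=(n\varepsilon^d)^{-1/2},\quad \omega=\varepsilon+\frac\ell\varepsilon,\quad M=\lfloor\omega^{-1/10}\rfloor,\quad \delta=M^{-1/5}.$$
Since $\kappa=(s/\varepsilon)^{d/2}$ and $d\ge3$, Assumption 1.3 gives
$$\omega\le n^{-c},\qquad \gamma\le C,\qquad \alpha\varepsilon\le C\omega,\qquad \kappa/\varepsilon\le C\min\{1,\alpha\omega^{1/2}\}.\tag{2.1}$$
In particular $\delta\le n^{-c}$, and any quantity that is $\tilde O(M^{-1/4})$ is at most $\delta$.

Call an event *overwhelming* if its complement has probability $O(n^{-N})$ for every $N$. All random estimates below hold on such events. We make two reductions.

First, we let $\mathcal X$ be a Poisson process of intensity $n\rho$. It has exactly $n$ points with probability at least $cn^{-1/2}$, so overwhelming events remain overwhelming for the i.i.d. sample.

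Second, we set $\xi(x)=0$ if $B(x,\ell)$ contains fewer than $k$ other points. On an overwhelming event this changes no flag. The flag of $x$ now depends only on $\mathcal X\cap B(x,\ell)$.

Define the random measures
$$\pi=\frac1n\sum_{x\in\mathcal X}\delta_x,\qquad \mu=\frac1{qn}\sum_{x\in\mathcal Y}\delta_x,\qquad \zeta=\pi-\mu=\frac1{qn}\sum_{x\in\mathcal X}(\xi(x)-p)\,\delta_x.$$
For $\tau\in\{\pi,\mu,\zeta\}$ we write $\bar\tau=\mathbb E\tau$, identified with its density, and $\tilde\tau=\tau-\bar\tau$. Smooth functions on $\overline\Omega$ are extended to $\mathbb R^d$ with bounded derivatives, keeping $\rho$ bounded below. Thus $\bar\pi=\rho\mathbf 1_\Omega$. Finally, let
$$\|F\|_*=\max_{0\le i\le d+1}\varepsilon^i\|\nabla^iF\|_\infty,\qquad b(x)=\int_{\partial\Omega}\eta_\varepsilon(x-y)\rho(y)^{1-1/d}\,dS(y).$$
On $\overline\Omega$ we have $c\varepsilon^{-1}\mathbf 1_{S_{1/4}}\le b\le C\varepsilon^{-1}\mathbf 1_{S_1}$.

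**Lemma 2.1** (Bias of the flags). *On $\Omega$,*
$$|\bar\zeta|\le C\ell^2+C\mathbf 1_{\{d_\Omega<\ell\}},\qquad \eta_\varepsilon*\bar\zeta=\big(1+O(\omega^{1/2})\big)\frac{\beta s}{q}\,b+O(\ell^2).$$

*Proof.* By the Mecke formula, $\bar\zeta=(p_n-p)\rho/q$, where $p_n(x)$ is the probability that a point inserted at $x$ is flagged.

1\. Let $d_\Omega(x)\ge\ell$. Condition on the distance $R$ from $x$ to its $(k+1)$-st neighbor, which is at most $\ell$ on an overwhelming event. The $k$ displacements, divided by $R$, are then i.i.d. in $B(0,1)$ with joint density
$$|B(0,1)|^{-k}\Big(1+R\,\nabla\log\rho(x)\cdot\sum_jy_j+O(\ell^2)\Big).$$
The linear term integrates to zero against $T$, since $T$ is even. Hence $p_n(x)=p+O(\ell^2)$, which proves the first claim.

2\. Let $p^*(z)$ be the probability of a flag at depth $z$ for a unit Poisson process in a half-space. With $R$ as before, $V=R^d|K_{z/R}|$ has the Gamma$(k+1)$ law, and $z=V^{1/d}\Phi(z/R)$. Therefore
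$$\int_0^\infty(p^*(z)-p)\,dz=\mathbb E\int_0^\infty\big(P(\Phi^{-1}(zV^{-1/d}))-p\big)\,dz=\beta,$$
and $|p^*(z)-p|\le\mathbb P(R>z)\le Ce^{-cz^d}$.

Let $x=y+t\nu(y)$ with $y\in\partial\Omega$ and $t<\ell$. On $B(x,\ell)$, the intensity of $\mathcal X$ differs by at most $Cn\ell^{d+1}\lesssim\ell$ in $L^1$ from the constant intensity $n\rho(y)$ on the tangent half-space. Coupling the two processes gives $p_n(x)=p^*(\rho(y)^{1/d}t/s)+\tilde O(\ell)$. It follows that
$$\int_0^\ell\bar\zeta(y+t\nu)\,dt=\frac{\beta s}q\rho(y)^{1-1/d}+\tilde O(\ell^2),\qquad \int_0^\ell|\bar\zeta(y+t\nu)|\,dt\le Cs.\tag{2.2}$$

3\. The profile of $\eta$ is smooth and nonincreasing. The Landau–Kolmogorov inequality $\|f'\|_\infty\le C_N\|f\|_\infty^{1-1/N}\|f^{(N)}\|_\infty^{1/N}$ on half-lines therefore shows that $\eta^{1/N}$ is Lipschitz for every $N$. Take $N$ large, and consider separately whether $\eta(z)^{1/N}$ is above or below $\omega^{1/2}$. This gives
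$$|\eta(z+w)-\eta(z)|\le C\omega^{1/2}\eta(z)+n^{-2}\qquad\text{for }|w|\le\omega.$$
Now write the part of $\eta_\varepsilon*\bar\zeta(x)$ coming from $\{d_\Omega<\ell\}$ in normal coordinates, whose Jacobian is $1+O(\ell)$. Replace $\eta_\varepsilon(x-y-t\nu)$ by $\eta_\varepsilon(x-y)$ and apply (2.2). The rest of $\Omega$ contributes $O(\ell^2)$. ∎

**Lemma 2.2** (Concentration). *Let $\tau\in\{\pi,\mu,\zeta\}$.*

(i) *On one overwhelming event, $|\tilde\tau(F)|\lesssim\kappa\varepsilon^d\|F\|_*$ for all smooth $F$ supported in a ball of radius $\varepsilon$.*

(ii) *For deterministic $f\in H^{d+1}(\mathbb R^d)$, on an overwhelming event, $|f_\varepsilon*\tilde\tau|\lesssim\kappa\|f\|_{H^{d+1}}$ at all points within distance $1$ of $\Omega$.*

*Proof.* Tile $\mathbb R^d$ by cubes $K$ of side $\ell$. For deterministic $\varphi$, the contributions of the cubes to $\tau(\varphi)$ form $3^d$ families of independent variables. Discard a contribution if its cube holds more than $(\log n)^{d+1}$ points. On an overwhelming event nothing is discarded, and the effect on the mean is negligible. Hoeffding's inequality gives
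$$|\tilde\tau(\varphi)|\lesssim n^{-1/2}\Big(\ell^d\sum_K\sup_K|\varphi|^2\Big)^{1/2},\tag{2.3}$$
with a probability bound that is uniform in $\varphi$.

For (i), expand $F$ in a Fourier series on a cube of side $4\varepsilon$ that is centered on $\varepsilon\mathbb Z^d$ and contains its support. The coefficient of the mode $m\in\mathbb Z^d$ is at most $C\|F\|_*(1+|m|)^{-d-1}$. Apply (2.3) to all modes with $|m|\le n$, on all such cubes meeting $\Omega$. These are polynomially many functions. The remaining modes contribute at most $C\|F\|_*/n$.

For (ii), the Sobolev inequality on cubes of side $\varepsilon$ bounds the right side of (2.3), for $\varphi=f_\varepsilon(x-\cdot)$, by $C\kappa\|f\|_{H^{d+1}}$. Take a union bound over a net of mesh $n^{-3}$, and use $\|\nabla f\|_\infty\le C\|f\|_{H^{d+1}}$. ∎

**Lemma 2.3** (Covariance). *For $\tau\in\{\pi,\zeta\}$ and $d_\Omega(y)\ge3\ell$,*
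$$\mathbb E[\tilde\tau(dy)\tilde\zeta(dz)]=n^{-1}\rho(y)\,dy\;C_y^\tau(dz).$$
*The signed measure $C^\tau_y$ is supported in $\overline B(y,2\ell)$ and has total variation $\tilde O(1)$. Its total mass is $\tilde O(\ell)$ for $\tau=\pi$, and $\varsigma^2/q^2+\tilde O(\ell)$ for $\tau=\zeta$.*

*Proof.* Let $f(x)/n$ and $h(x)/n$ be the masses that $\tau$ and $\zeta$ give to $x$. Superscripts will indicate inserted points. The Mecke formula gives
$$C_y^\tau=\mathbb E^y[f(y)h(y)]\,\delta_y+n\rho(z)\big(\mathbb E^{y,z}[f(y)h(z)]-\mathbb E^yf(y)\,\mathbb E^zh(z)\big)\,dz.$$
The density is at most $Cn$ and vanishes for $|z-y|>2\ell$. By coupling, the total mass changes by $\tilde O(\ell)$ if we replace $\rho$ by the constant $\rho(y)$ and undo the truncation of $\xi$. After rescaling, it remains to compute the mass for the unit process $\mathcal P$.

For $\tau=\zeta$ it is $\varsigma^2/q^2$, by (B.1). For $\tau=\pi$, translation invariance and the Mecke formula show that it is
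$$q^{-1}\lim_{R\to\infty}\mathbb E^0[N_R(\xi(0)-p)],\qquad N_R=|\mathcal P\cap B(0,R)|.$$
Given $N_R=m\ge k$, the origin is flagged with probability exactly $p$, by scale invariance. Hence the limit is zero. ∎

We also use the following form of elliptic regularity, proved in Appendix C.

**Lemma 2.4** (The continuum problem). *If $\mathcal Hu=f$ and $u$ satisfies the boundary condition in (1.7), then $\|u\|_{H^{m+2}}\le C_m(\|f\|_{H^m}+\|u\|_{L^2})$, with $C_m$ independent of $\alpha$. Each $\lambda_j$ is bounded, each $u_j$ is bounded in every $C^m(\overline\Omega)$, and $\lambda_2-\lambda_1\ge c$. If $\alpha\to\infty$ and $\gamma\to0$, then $\lambda_j\to\lambda_j^D$, and $u_j\to u_j^D$ uniformly, up to sign, when $\lambda_j^D$ is simple.*

## 3. Functions on the unflagged points

For $v:\mathcal Y\to\mathbb R$ define
$$\nabla_\varepsilon v(x)=\frac1\varepsilon\int\eta_\varepsilon(x-y)|v(x)-v(y)|\,d\mu(y),$$
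$$\|v\|_H^2=\int v^2d\mu+\frac1{\varepsilon^2}\iint\eta_\varepsilon(x-y)(v(x)-v(y))^2\,d\mu\,d\mu.$$
We measure errors against a norm of $W^{1,1}$ type with extra weight near the boundary:
$$[v]=\int|v|\,d\mu^++\int(1+\varepsilon^{-1/2}\mathbf 1_{S_3})\nabla_\varepsilon v\,d\mu,\qquad \mu^+=(1+\varepsilon^{-1}\mathbf 1_{S_4})\mu.$$
Lemma 2.2 gives $\eta_\varepsilon*\mu\le C$ and $\mu^+(\mathcal Y)\le C$. Hence $[1]\le C$ and $[uv]\le C\|u\|_{C^1}[v]$.

**Lemma 3.1** (Interpolation). *There is a linear map $I$ from functions on $\mathcal Y$ to $C^\infty(\overline\Omega)$ with the following properties, for each fixed $r\ge1$.*

(i) *$|v-Iv|\le C\varepsilon\nabla_\varepsilon v$ on $\mathcal Y$, $\ \|Iv\|_{H^1(\Omega)}\le C\|v\|_H$, and*
$$\|Iv\|_{W^{1,1}(\Omega)}+\varepsilon^{-1/2}\|Iv\|_{W^{1,1}(S_{5/2})}\le C[v].$$

(ii) *$\int|Iv|^rd\mu\le C\int_\Omega|Iv|^rdx$ and $\int_{S_4}|Iv|^rd\mu\le C\int_{S_5}|Iv|^rdx$.*

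(iii) *$\int_{\partial\Omega}|Iv|^rdS\le C\int b|v|^rd\mu$, and*
$$\varepsilon^{-1}\int_{S_2}|v|\,d\mu\le C\int b|v|\,d\mu+C\varepsilon^{1/2}[v].$$

(iv) *For all smooth $F$,*
$$\Big|\int Fv\,d\mu-\int_\Omega F\,Iv\,\rho\,dx\Big|\lesssim\varepsilon\|F\|_*[v].$$
*If $F=0$ on $\Omega\setminus S_1$, the right side may be multiplied by $\omega^{1/2}$.*

*Proof.* Let $h=\varepsilon/16$, and let $\{z_i\}$ be a maximal $h$-separated subset of $\overline\Omega$. Take the Voronoi cells of the $z_i$ in the $h/4$-neighborhood of $\overline\Omega$, and convolve their indicators with $\eta_{h/4}$. We obtain a partition of unity $\{\psi_i\}$ on $\overline\Omega$ with $\|\psi_i\|_*\le C$. The function $\psi_i$ equals $1$ on $\overline\Omega\cap B(z_i,h/4)$ and is supported in $B_i=B(z_i,2h)$. The balls $B_i$ have bounded overlap, and $c\varepsilon^d\le\mu(B_i)\le C\varepsilon^d$ by Lemmas 2.1 and 2.2.

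Let $v_i$ be the $\mu$-average of $v$ over $B_i$, and set $Iv=\sum v_i\psi_i$. Then
$$\varepsilon^d|v_i|^r\le C\int_{B_i}|v|^rd\mu,\qquad \varepsilon^d|v_i|^r\le C\int_{\Omega\cap B_i}|Iv|^rdx.\tag{3.1}$$
If $B_i$ meets $B_j$, their union has diameter at most $\varepsilon/2$. So $|v(x)-v_j|\le C\varepsilon\nabla_\varepsilon v(x)$ for $x\in\mathcal Y\cap B_i$. This bounds $v-Iv$, and it shows that $|\nabla Iv|\le C\varepsilon^{-d}\int_{B_i}\nabla_\varepsilon v\,d\mu$ on $\Omega\cap B_i$. Summing over $i$ and using (3.1) proves (i) and (ii).

A ball $B_i$ that meets $\partial\Omega$ has $\Omega\cap B_i\subset S_{1/4}$, where $b\ge c/\varepsilon$. This gives the first part of (iii). For the second part we may assume $v\ge0$. By (3.1) and integration along normals,
$$\int_{S_2}v\,d\mu\le C\int_{S_{5/2}}Iv\,dx\le C\varepsilon\Big(\int_{\partial\Omega}Iv\,dS+\int_{S_{5/2}}|\nabla Iv|\,dx\Big),$$
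and we apply (i) and the first part.

Since $\mu=\bar\pi-\bar\zeta+\tilde\mu$, the difference in (iv) equals
$$\int F(v-Iv)\,d\mu+\sum_iv_i\,(\tilde\mu-\bar\zeta)(F\psi_i).$$
By Lemmas 2.1 and 2.2, $(\tilde\mu-\bar\zeta)(F\psi_i)$ is $\tilde O(\omega\varepsilon^d\|F\|_*)$ if $B_i$ meets $S_1$, and $\tilde O(\varepsilon^{d+1}\|F\|_*)$ otherwise. The integral over $S_1$ and the balls meeting $S_1$ therefore contribute $\tilde O((\varepsilon^{3/2}+\varepsilon\omega)\|F\|_*[v])$. The rest contributes $\tilde O(\varepsilon\|F\|_*[v])$. ∎

**Lemma 3.2** (Functions with small support). *If $v$ vanishes outside $E\subset\mathcal Y$, then*
$$\|v\|_{L^2(\mu^+)}\le C\big(\mu^+(E)^{\frac1{2d-2}}+\varepsilon^{1/2}\big)\|v\|_H,\qquad [v]\le C\mu^+(E)^{1/2}\|v\|_H,\qquad [v^2]\le C\|v\|_H^2.$$

*Proof.* Let $r=\frac{2(d-1)}{d-2}$. Apply Lemma 3.1(ii), the Sobolev inequality in $\Omega$, and the trace inequality on the surfaces parallel to $\partial\Omega$. This gives $\|Iv\|_{L^r(\mu^+)}\le C\|v\|_H$. Lemma 3.1(i) gives $\|v-Iv\|_{L^2(\mu^+)}\le C\varepsilon^{1/2}\|v\|_H$. Hölder's inequality on $E$ now proves the first bound.

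The other two follow from the Cauchy–Schwarz inequality in the double integral that defines $[\,\cdot\,]$, since all neighbors of $S_3$ lie in $S_4$. For $[v]$, only pairs with an endpoint in $E$ contribute. For $[v^2]$, factor $v(x)^2-v(y)^2$ and use the first bound. ∎

**Lemma 3.3** (Averaging). *Let $F$ be a random smooth function such that $F(x)$ depends only on $\mathcal X\cap B(x,3M\varepsilon)$ and $\mathbb EF(x)^2\le n^C$. Suppose that $\|F\|_*\lesssim M^{1/4}$ on an overwhelming event, and that $|\mathbb EF|\lesssim M^{-1/2}$ on $\Omega\setminus S_2$. Then, on an overwhelming event,*
$$\Big|\int Fv\,d\mu\Big|\le\delta[v]\qquad\text{for all }v.$$

*Proof.* Consider the cubes of a grid of side $\sqrt\varepsilon$ that lie in $\Omega\setminus S_2$. Divide each into subcubes of side between $6M\varepsilon$ and $12M\varepsilon$. The integrals of $F$ over the subcubes form $2^d$ families of independent variables. Clip $F$ at its assumed bound, which changes its mean negligibly, and apply Hoeffding's inequality. As $\sqrt\varepsilon\le M^{-5}$, the average of $F$ over every cube is
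$$\lesssim M^{-1/2}+M^{1/4}(M\sqrt\varepsilon)^{d/2}\lesssim M^{-1/2}.$$
Let $w=\rho Iv$. Use the Poincaré inequality on each cube, and the trace inequality on the uncovered strip, which has width $O(\sqrt\varepsilon)$. We get
$$\Big|\int_\Omega Fw\,dx\Big|\lesssim(M^{-1/2}+M^{1/4}\sqrt\varepsilon)\|w\|_{W^{1,1}(\Omega)}.$$
Lemma 3.1(i) and (iv) finish the proof. ∎

## 4. Coercivity and consistency of the graph Laplacian

Let $D=\eta_\varepsilon*\pi=\deg/n$. By Lemma 2.2, $c\le D\le C$ on $\Omega$, and $D=\rho+\tilde O(\varepsilon)$ on $\Omega\setminus S_1$. For functions on $\mathcal Y$, extended by zero to $\partial\mathcal X$, we have
$$(\mathcal L-p)u=\frac{\sigma q\varepsilon^2}{2D}Au\ \text{ on }\mathcal Y,\qquad Au:=\frac2{\sigma\varepsilon^2}\big(Du-\eta_\varepsilon*(u\mu)\big).\tag{4.1}$$
Thus (1.5) reads $A\hat u=\hat\lambda D\hat u$. The operator $A$ is a graph Laplacian on $\mathcal Y$ plus the potential $\frac{2}{\sigma\varepsilon^{2}}\eta_\varepsilon*\zeta$. The fluctuations of this potential can be as large as $1/\varepsilon$, and we remove them by a change of unknown. Set
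$$G=\sum_{m=1}^M\eta^{*m},\qquad Z=G_\varepsilon*\tilde\zeta,\qquad \chi=-Z/\rho,\qquad g=1+\chi,\qquad W=g\,Ag.$$

**Lemma 4.1** (The effective potential). *We have $\|\chi\|_*\lesssim\kappa M^{1/4}$. On $\mathcal Y$,*
$$W=2\alpha\big(1+O(\omega^{1/2})\big)b-\gamma+W_0+W_1,$$
*where $|\int W_0v\,d\mu|\le C\delta[v]$ for all $v$, and $|W_1|\lesssim M^{-1/2}+M^{1/4}\kappa\varepsilon^{-2}\mathbf 1_{S_2}$.*

*Proof.* 1\. The Fourier transform of $\eta$ is a Schwartz function, and $|\hat\eta(z)|\le e^{-c\min\{|z|^2,1\}}$. Hence, for each fixed $i$,
$$\|\eta^{*m}\|_{H^i}\le Cm^{-d/4},\qquad \|\nabla\Delta^{-1}\eta^{*m}\|_{H^i}\le Cm^{(2-d)/4},\qquad \|\eta^{*m}\|_{C^1}\le Cm^{-d/2}.$$
The second bound uses $d\ge3$. Define
$$U=(\eta^{*(M+1)})_\varepsilon*\tilde\zeta,\qquad Q=\chi\,(\eta_\varepsilon*\tilde\pi)-\eta_\varepsilon*(\chi\tilde\mu).$$
Then $U=\operatorname{div}\mathbf F$ with $\mathbf F=\varepsilon(\nabla\Delta^{-1}\eta^{*(M+1)})_\varepsilon*\tilde\zeta$. Lemma 2.2(ii), followed by Lemma 2.2(i) for $Q$, gives
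$$\|\chi\|_*\lesssim\kappa M^{1/4},\quad \|U\|_*\lesssim\kappa M^{-3/4},\quad \|\mathbf F\|_{L^\infty(\Omega)}\lesssim\varepsilon\kappa M^{-1/4},\quad \|Q\|_*\lesssim\kappa^2M^{1/4}.\tag{4.2}$$

2\. By telescoping, $\eta_\varepsilon*\tilde\zeta=U+Z-\eta_\varepsilon*Z$. Substituting $\mu=\bar\pi-\bar\zeta+\tilde\mu$ in (4.1), we find
$$\frac{\sigma\varepsilon^2}2Ag=\eta_\varepsilon*\bar\zeta+U+Q+R,$$
$$R=\eta_\varepsilon*(\chi\bar\zeta)+\big(\chi\,(\eta_\varepsilon*\bar\pi)+Z\big)-\eta_\varepsilon*(\chi\bar\pi+Z).$$
On $S_2$ we have $|R|\le C\|\chi\|_\infty$. Off $S_2$ the last term vanishes and $\eta_\varepsilon*\bar\pi=\rho+O(\varepsilon^2)$, so $|R|\le C\varepsilon^2\|\chi\|_\infty$.

Multiply by $2g/(\sigma\varepsilon^2)$, apply Lemma 2.1, and put
$$W_0=\frac2{\sigma\varepsilon^2}(U+Q)+\gamma.$$
The remainder $W_1$ is at most $C\varepsilon^{-2}(\ell^2+|\chi U|+|\chi Q|+|R|)$ in absolute value. It obeys the stated bound by (4.2) and $\kappa\le C\varepsilon$.

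3\. By Lemma 3.1(iv), integration by parts and the trace inequality,
$$\varepsilon^{-2}\Big|\int Uv\,d\mu\Big|\lesssim\big(\varepsilon^{-1}\|U\|_*+\varepsilon^{-2}\|\mathbf F\|_{L^\infty(\Omega)}\big)[v]\lesssim M^{-1/4}[v].$$
For the quadratic term, write
$$Q(x)=\iint\eta_\varepsilon(x-y)\Big(\frac{G_\varepsilon(y-z)}{\rho(y)}(\tilde\pi-\tilde\zeta)(dy)-\frac{G_\varepsilon(x-z)}{\rho(x)}\tilde\pi(dy)\Big)\tilde\zeta(dz).$$
Since $\|G\|_{C^1}\le C$, Lemma 2.3 yields
$$\mathbb EQ=-\kappa^2\varsigma^2q^{-2}G(0)+\tilde O(\kappa^2\ell/\varepsilon)\qquad\text{on }\Omega\setminus S_2.$$
Moreover, $G(0)$ differs from the series in (1.6) by $O(M^{-1/2})$. So Lemma 3.3 applies to $\frac{2}{\sigma\varepsilon^2}Q+\gamma$, and the bound on $W_0$ follows. ∎

In particular $g\to1$ uniformly. Define
$$\mathfrak a(u,v)=\int gv\,A(gu)\,d\mu,\qquad \mathfrak m(u,v)=\int Dg^2uv\,d\mu.$$
The functions $v_l=\hat u_l/g$ form an $\mathfrak m$-orthonormal basis, and $\mathfrak a(v_l,\cdot)=\hat\lambda_l\mathfrak m(v_l,\cdot)$. Symmetrizing gives
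$$\mathfrak a(u,v)=\frac1{\sigma\varepsilon^2}\iint\eta_\varepsilon(x-y)g(x)g(y)(u(x)-u(y))(v(x)-v(y))\,d\mu\,d\mu+\int Wuv\,d\mu.\tag{4.3}$$
If $\|u\|_{C^{d+1}}\le C$, the estimate for $D$ and Lemma 3.1(iv) give
$$\mathfrak m(u,v)=\int\rho uv\,d\mu+O(\delta[v])=\int_\Omega u\,Iv\,\rho^2dx+O(\delta[v]).\tag{4.4}$$

**Lemma 4.2** (Coercivity). *For $v\ge0$,*
$$\int Wv\,d\mu\ge\alpha\int bv\,d\mu-\gamma\int v\,d\mu-C\delta[v].\tag{4.5}$$
*There is a constant $C_0$ such that, for all $v$,*
$$\mathfrak a(v,v)+C_0\mathfrak m(v,v)\ge c\|v\|_H^2+\alpha\int bv^2d\mu.\tag{4.6}$$

*Proof.* For $v\ge0$, Lemma 3.1(iii) gives
$$\Big|\int W_1v\,d\mu\Big|\lesssim M^{-1/2}[v]+M^{1/4}\frac\kappa\varepsilon\Big(\int bv\,d\mu+\varepsilon^{1/2}[v]\Big).$$
By the two bounds on $\kappa/\varepsilon$ in (2.1), the left side is at most $\frac\alpha2\int bv\,d\mu+\delta[v]$. Together with Lemma 4.1 this proves (4.5). For (4.6), apply (4.5) to $v^2$ in (4.3), and use $[v^2]\le C\|v\|_H^2$. ∎

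**Lemma 4.3** (Consistency). *Let $u$ be a deterministic smooth function with $\|u\|_{C^{d+3}}\le C$ that satisfies the boundary condition in (1.7). On an overwhelming event,*
$$|\mathfrak a(u,v)-\mathfrak m(\mathcal Hu,v)|\le C\delta[v]\qquad\text{for all }v.$$

*Proof.* Call a function *negligible* if it is bounded by $C\delta(1+\varepsilon^{-1}\mathbf 1_{S_2})$. Its integral against $v\,d\mu$ is then $O(\delta[v])$. Put
$$J(t)=\int_{\mathbb R^{d-1}}\eta(z',t)\,dz',\qquad J_1(t)=\int_t^\infty zJ(z)\,dz,\qquad f=\rho\,\nabla u\cdot\nabla d_\Omega.$$
Here $d_\Omega$ is continued across $\partial\Omega$ as the signed distance.

1\. The boundary condition and $\alpha\varepsilon\le C\omega$ imply that, on $S_2$,
$$\alpha\rho^{1-1/d}u=f+O(\omega),\qquad \alpha|u|\le C.$$
Also $b=\varepsilon^{-1}\rho^{1-1/d}J(d_\Omega/\varepsilon)+O(1)$ there. Since $\kappa/\varepsilon\le C\alpha\omega^{1/2}$, the function $W_1u$ is negligible. Lemma 4.1 and $[uv]\le C[v]$ now give
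$$\int Wuv\,d\mu=\int\Big(\frac2\varepsilon fJ(d_\Omega/\varepsilon)-\gamma u\Big)v\,d\mu+O(\delta[v]).$$

2\. Replacing $g$ by $1$ in the double integral in (4.3) costs $C\|\chi\|_\infty[v]$. The double integral then becomes $\int v\,L_\mu\,d\mu$, where
$$L_\tau(x)=\frac2{\sigma\varepsilon^2}\int\eta_\varepsilon(x-y)(u(x)-u(y))\,d\tau(y).$$
We have $L_\mu=L_{\bar\pi}-L_{\bar\zeta}+L_{\tilde\mu}$. The function $L_{\bar\zeta}$ is negligible by Lemma 2.1. The function $L_{\tilde\mu}$ has mean zero, and $\|L_{\tilde\mu}\|_*\lesssim\kappa/\varepsilon\le C$ by Lemma 2.2(i). By Lemma 3.3 it contributes at most $\delta[v]$. Finally, Taylor expansion shows that, up to a negligible function,
$$L_{\bar\pi}=-\rho^{-1}\operatorname{div}(\rho^2\nabla u)-\frac2{\sigma\varepsilon}fJ_1(d_\Omega/\varepsilon).$$
On $S_2$ we have replaced $\Omega$ by its tangent half-space, at a cost of $O(1)$.

3\. Adding the two steps and using (4.4), we obtain
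$$\mathfrak a(u,v)-\mathfrak m(\mathcal Hu,v)=\int Fv\,d\mu+O(\delta[v]),$$
$$F=\varepsilon^{-1}f\,\Theta'(d_\Omega/\varepsilon),\qquad \Theta(t)=\int_0^t\Big(2J-\frac2\sigma J_1\Big).$$
Since $\int_0^1J=\frac12$ and $\int_0^1J_1=\frac\sigma2$, the function $\Theta$ vanishes at $0$ and on $[1,\infty)$. This cancellation is what determines $\alpha$.

Now $F=0$ on $\Omega\setminus S_1$ and $\|F\|_*\le C/\varepsilon$. By Lemma 3.1(iv) and integration by parts,
$$\int Fv\,d\mu=-\int_{S_1}\Theta(d_\Omega/\varepsilon)\operatorname{div}(f\rho\,Iv\,\nabla d_\Omega)\,dx+\tilde O(\omega^{1/2}[v]).$$
The last integral is $O(\varepsilon^{1/2}[v])$ by Lemma 3.1(i). ∎

## 5. Error bounds for eigenvalues and eigenvectors

**Lemma 5.1** (Stability in the maximum norm). *Let $|\lambda|\le C$, and let $e$ be a linear combination of those $v_l$ for which $|\hat\lambda_l-\lambda|\ge c$. If*
$$|\mathfrak a(e,\varphi)-\lambda\mathfrak m(e,\varphi)|\le C\delta[\varphi]\qquad\text{for all }\varphi,\tag{5.1}$$
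*then $\max_{\mathcal Y}|e|\le C\delta$.*

*Proof.* 1\. Write $e=\sum a_lv_l$, and take $\varphi=\sum\operatorname{sgn}(\hat\lambda_l-\lambda)a_lv_l$. The left side of (5.1) is at least $c\mathcal E$, where $\mathcal E=\sum(\hat\lambda_l+C_0)a_l^2$. By (4.6), both $\|e\|_H^2$ and $\|\varphi\|_H^2$ are at most $C\mathcal E$. Lemma 3.2 then gives $\mathcal E\le C\delta^2$ and $\|e\|_{L^2(\mu^+)}\le C\delta$.

2\. For $t\ge\delta$ take $\varphi=(e-t)_+$, and let $m(t)=\mu^+\{e>t\}$. By (4.3),
$$\mathfrak a(e,\varphi)\ge\mathfrak a(\varphi,\varphi)+t\int W\varphi\,d\mu.$$
Combining this with (5.1), (4.5) and (4.6), we get
$$\|\varphi\|_H^2\le C\int\varphi^2d\mu+Ct[\varphi].$$
If $m(t)$ is below a small constant $c_1$, Lemma 3.2 lets us absorb the first term on the right. It follows that $\|\varphi\|_H\le Ct\,m(t)^{1/2}$, and hence
$$\|\varphi\|_{L^2(\mu^+)}\le C_1t\,\vartheta(t)\,m(t)^{1/2},\qquad \vartheta(t)=m(t)^{\frac1{2d-2}}+\varepsilon^{1/2}.$$
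By Chebyshev's inequality, $m\big(t(1+2C_1\vartheta(t))\big)\le m(t)/4$.

3\. By step 1, $m(t_0)\le c_1$ for some $t_0=C\delta$. Put $t_{i+1}=t_i(1+2C_1\vartheta(t_i))$, so that $m(t_i)\le4^{-i}$. Each atom of $\mu^+$ has mass at least $1/n$. Thus $m(t_i)=0$ for some $i\le C\log n$. Up to that index the numbers $\vartheta(t_i)$ sum to at most $C+C\varepsilon^{1/2}\log n\le C$. Hence $e\le C\delta$, and the same argument applies to $-e$. ∎

*Proof of Theorem 1.4.* By Lemma 2.4, Lemma 4.3 applies to any fixed number of the $u_i$. Since $|Iu_i-u_i|\le C\varepsilon$, (4.4) shows that they are $\mathfrak m$-orthonormal up to $O(\delta)$.

1\. The min–max principle on the span of $u_1,\dots,u_j$ gives $\hat\lambda_j\le\lambda_j+C\delta$.

2\. Choose $v$ in the span of $v_1,\dots,v_j$ with $\mathfrak m(v,v)=1$ and $\mathfrak m(u_i,v)=0$ for $i<j$. By step 1 and (4.6), $\|v\|_H^2+\alpha\int bv^2d\mu\le C$. The same bound holds for $v_1,\dots,v_j$. For $w=Iv$, Lemma 3.1(i)–(iii) yields
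$$\|w\|_{H^1(\Omega)}^2+\alpha\int_{\partial\Omega}w^2dS\le C,\qquad \int_\Omega w^2\rho^2dx\ge c.$$
Thus the coefficients $w_i=\int wu_i\rho^2dx$ satisfy $\sum|\lambda_i|w_i^2\le C$ and $\sum w_i^2\ge c$. By comparison with the Neumann problem, $\lambda_i\to\infty$ as $i\to\infty$, uniformly in $n$. So $|w_i|\ge c$ for some $i\le N$, where $N$ is deterministic and independent of $n$.

By (4.4), $|\mathfrak m(u_i,v)|\ge c$. Hence $i\ge j$, and $|\mathfrak m(u_i,v_l)|\ge c$ for some $l\le j$. Lemma 4.3 gives $|\hat\lambda_l-\lambda_i|\,|\mathfrak m(u_i,v_l)|\le C\delta$. Therefore
$$\hat\lambda_j\ge\hat\lambda_l\ge\lambda_i-C\delta\ge\lambda_j-C\delta.$$

3\. Suppose $\lambda_j$ is separated from the other eigenvalues. For $j=1$ this holds by Lemma 2.4. Steps 1 and 2, applied to all indices up to $j+1$, give $|\hat\lambda_l-\hat\lambda_j|\ge c$ for $l\ne j$. The function $e=u_j-\mathfrak m(u_j,v_j)v_j$ satisfies the hypotheses of Lemma 5.1 with $\lambda=\hat\lambda_j$. So $|e|\le C\delta$, and taking norms gives $|\mathfrak m(u_j,v_j)|=1+O(\delta)$. Since $\hat u_j=gv_j$ and $|g-1|\le\delta$, the theorem follows. ∎

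*Proof of Corollary 1.5.* Condition (1.8) says that $\alpha\to\infty$ and $\gamma\to0$, and it implies Assumption 1.3. The first part follows from Theorem 1.4, Lemma 2.4 and the Borel–Cantelli lemma.

For the converse, recall that $\mathcal Y$ meets every ball $B_i$. The hypothesis and Theorem 1.4 therefore force $u_1\to u_1^D$ uniformly on $\Omega$, and hence in $C^2(\overline\Omega)$ by Lemma 2.4. If $\alpha$ were bounded along a subsequence, then $\nabla_\nu u_1^D=0$ on $\partial\Omega$, contrary to Hopf's lemma. If $\gamma\to\gamma_0>0$ along a subsequence, subtracting the two equations satisfied by $u_1^D$ shows that $\gamma_0/\rho$ is constant. ∎

## 6. Solving PDEs and computing data depth

Subtracting the false positive rate also makes Poisson's equation solvable with the flagged set as boundary. The constant $p$ depends only on $T$ and $d$, so it can be computed in advance.

**Theorem 6.1.** *Assume (1.8), and let $f\in C^\infty(\overline\Omega)$. Almost surely, for large $n$, the problem*
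$$\frac{2}{\sigma q\varepsilon^2}(\mathcal L-p)\hat u=f\ \text{ on }\mathcal Y,\qquad \hat u=0\ \text{ on }\partial\mathcal X$$
*has a unique solution. Moreover $\max_{\mathcal Y}|\hat u-u^D|\to0$, where $-\rho^{-2}\operatorname{div}(\rho^2\nabla u^D)=f$ in $\Omega$ and $u^D=0$ on $\partial\Omega$.*

*Proof.* Both $\lambda_1$ and $\hat\lambda_1$ tend to $\lambda_1^D>0$, which gives unique solvability. Let $\mathcal Hu=f$, with the boundary condition in (1.7). By Lemma 2.4, $u$ is bounded in every $C^m(\overline\Omega)$. Compactness then gives $u\to u^D$ uniformly.

By (4.1), $\mathfrak a(\hat u/g,\cdot)=\mathfrak m(f/g,\cdot)$. Lemma 4.3 shows that $e=u-\hat u/g$ satisfies (5.1) with $\lambda=0$, and Lemma 5.1 applies. ∎

Three notions of depth are considered in [6]: the principal Dirichlet eigenvector, the mean exit time, and the solution of the graph eikonal equation. The median is the deepest point.

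Under (1.8) the eigenvector median is consistent. By Corollary 1.5, every cluster point of maximizers of $\hat u_1$ maximizes $u_1^D$. With the symmetric normalization used in [6], the eigenvector is $\sqrt D\,\hat u_1$. It converges uniformly to $\sqrt\rho\,u_1^D$, because $u_1^D=O(\varepsilon)$ on $S_1$.

The next result shows that the other two depths collapse to constants, and that normalizing the Laplacian is essential.

**Proposition 6.2.** *The following hold almost surely.*

(i) *The mean exit time, defined by $\mathcal Lu=1$ on $\mathcal Y$ and $u=0$ on $\partial\mathcal X$, tends to $1/p$ uniformly on $\mathcal Y$.*

(ii) *For large $n$ the eikonal depth is at most $\varepsilon$ everywhere. This depth is the length of a shortest path to $\partial\mathcal X$ with steps of length at most $\varepsilon$.*

(iii) *Replace $\mathcal L$ in (1.5) by the unnormalized Laplacian $D\mathcal L$. Then every cluster point of maximizers of the principal eigenvector lies on $\partial\Omega$ or minimizes $\rho$.*

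*Proof.* By Lemmas 2.1 and 2.2, on $\mathcal Y$,
$$\mathcal L\mathbf 1_{\mathcal Y}=p+q\,(\eta_\varepsilon*\zeta)/D=p+\tilde O(\omega).$$
The comparison principle gives (i). Since $\mathcal L\mathbf 1_{\mathcal Y}>0$, every point of $\mathcal Y$ has a flagged point within distance $\varepsilon$, which gives (ii).

For (iii), let $V=D\mathcal L\mathbf 1_{\mathcal Y}$. On $\mathcal Y$,
$$D\mathcal Lu(x)=q\int\eta_\varepsilon(x-y)(u(x)-u(y))\,d\mu(y)+V(x)u(x),$$
and $V=p\rho+o(1)$ uniformly off $S_1$. Test the Rayleigh quotient with a fixed smooth bump supported where $\rho$ is close to its minimum. The first term contributes $O(\varepsilon^2)$, so the principal eigenvalue is at most $p\min\rho+o(1)$. At a maximizer $x$ of the eigenvector the integral is nonnegative, and so $V(x)\le p\min\rho+o(1)$. ∎

## References

[1] E. Aamari, C. Aaron and C. Levrard, *Minimax boundary estimation and estimation with boundary*, arXiv:2108.03135.

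[2] C. Aaron and A. Cholaquidis, *On boundary detection*, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020), 2028–2050.

[3] G. Bal, *Homogenization with large spatial random potential*, arXiv:0809.1045.

[4] A. Bhattacharya, *Dirichlet eigenvalue approximation on manifolds with cylindrical boundary*, arXiv:2603.12371.

[5] D. Burago, S. Ivanov and Y. Kurylev, *A graph discretization of the Laplace–Beltrami operator*, J. Spectr. Theory 4 (2014), 675–714.

[6] J. Calder, S. Park and D. Slepčev, *Boundary estimation from point clouds: algorithms, guarantees and applications*, arXiv:2111.03217.

[7] J. Calder, D. Slepčev and M. Thorpe, *Rates of convergence for Laplacian semi-supervised learning with low labeling rates*, arXiv:2006.02765.

[8] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997, 45–93.

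[9] N. García Trillos, C. Li and R. Venkatraman, *Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds*, arXiv:2506.00171.

[10] M. Hairer and C. Labbé, *A simple construction of the continuum parabolic Anderson model on $\mathbb R^2$*, Electron. Commun. Probab. 20 (2015).

[11] A. Hickok, V. Galanti, O. Al Dalahmah and A. J. Blumberg, *Boundary detection for high-dimensional point clouds*, arXiv:2610.23590.

[12] M. D. Penrose and J. E. Yukich, *Central limit theorems for some graphs in computational geometry*, Ann. Appl. Probab. 11 (2001), 1005–1041.

[13] M. D. Penrose and J. E. Yukich, *Weak laws of large numbers in geometric probability*, Ann. Appl. Probab. 13 (2003), 277–303.

[14] J. W. Peoples and J. Harlim, *Spectral convergence of symmetrized graph Laplacian on manifolds with boundary*, arXiv:2110.06988.

[15] G. Stampacchia, *Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus*, Ann. Inst. Fourier 15 (1965), 189–258.

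[16] U. Wagner and E. Welzl, *A continuous analogue of the upper bound theorem*, Discrete Comput. Geom. 26 (2001), 205–219.

[17] J. G. Wendel, *A problem in geometric probability*, Math. Scand. 11 (1962), 109–111.

## Appendix A. Proof of Proposition 1.2

Both tests flag a point whose neighbors lie in a narrow cone, so $p>0$.

(i) Consider the score $\max_j(-y_j\cdot\hat\nu)/\max_j|y_j|$ for $k$ uniform points of $K_t$, and let $k\to\infty$. If $t<1$, the barycenter of $K_t$ is a positive multiple of $e_d$. Hence $\hat\nu\to e_d$, and the score tends to $t$ in probability. If $t=1$, the points fill the ball and the score tends to $1$. In particular $p\to0$ for fixed $\theta<1$.

Fix $t<1$. If $\theta\le\frac{1+t}2$ then $p=o(1)$, and otherwise $P(t)=1-o(1)$. So $P(t)-p\ge-o(1)$ uniformly in $\theta$. If $t<\theta_0\le\theta$ and $p\le\frac12$, then $P(t)-p\ge\frac12-o(1)$. By bounded convergence, the integral in (1.3) is at least $\frac12\Phi(\theta_0)-o(1)$.

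(ii) Wendel's formula [17] gives
$$p=2^{1-k}\sum_{i=0}^{d-1}\binom{k-1}i,$$
which is less than $1$ for $k\ge d+1$. Wagner and Welzl [16] proved that $k$ i.i.d. points from any absolutely continuous law on $\mathbb R^d$ leave the origin outside their convex hull with at least this probability. Hence $P(t)\ge p$ for all $t$. Since $P$ is continuous and $P(0)=1$, we get $\beta>0$. ∎

## Appendix B. The variance of the flags

The flag of $x$ is determined by $\mathcal P\cap B(x,r)$, except with probability $Ce^{-cr^d}$. So the integrand below is at most $Ce^{-c|z|^d}$ in absolute value. By the Mecke formula, the limit (1.4) exists and equals
$$\varsigma^2=pq+\int_{\mathbb R^d}\mathbb E^{0,z}\big[(\xi(0)-p)(\xi(z)-p)\big]\,dz.\tag{B.1}$$

To see that it is positive, tile $\mathbb R^d$ by cubes whose side is a fixed odd integer greater than $6\sqrt d$. Divide each into unit cells. Call a cube *shielded* if each cell other than the central one contains more than $k$ points. This has positive probability and does not depend on the central cell.

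Let $z$ be the center of a shielded cube, and let $|x-z|\ge3\sqrt d$. The point of the segment from $z$ to $x$ at distance $2\sqrt d$ from $z$ lies in a noncentral cell. All points of that cell are within $|x-z|-\sqrt d$ of $x$. Hence none of the $k$ nearest neighbors of $x$ lies in the central cell.

Condition on all points outside the central cells of the shielded cubes contained in $B(0,R)$. The sum in (1.4) becomes a constant plus independent terms, one for each such cube. The values of a term when its central cell has one point and when it has none differ by an element of $\mathbb Z-p$. Each of these two events has probability $1/e$. So each term has variance at least $e^{-2}\min\{p,q\}^2$. The expected number of terms is at least $c|B(0,R)|$, and therefore $\varsigma^2>0$. ∎

## Appendix C. Proof of Lemma 2.4

We show by induction on $m\ge0$ that
$$\|u\|_{H^{m+1}(\Omega)}^2+\alpha\|u\|_{H^m(\partial\Omega)}^2\le C_m\big(\|f\|^2_{H^{\max\{m-1,0\}}(\Omega)}+\|u\|_{L^2(\Omega)}^2\big).$$
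For $m=0$ this is the energy estimate. For the inductive step, localize and flatten the boundary, and apply the energy estimate to the tangential derivatives of order $m$. The parameter $\alpha$ enters only through the boundary term $\alpha\int_{\partial\Omega}\rho^{2-1/d}u\varphi\,dS$ of the weak formulation. After summing over charts and derivatives, this term contributes at least
$$c\alpha\|u\|_{H^m(\partial\Omega)}^2-C\alpha\|u\|_{H^{m-1}(\partial\Omega)}^2,$$
and the negative part is controlled by the previous step. Interior regularity and the equation supply the remaining derivatives, with no reference to $\alpha$.

By the min–max principle, $-C\le\lambda_j\le\lambda_j^D$. Iterating the estimate bounds $u_j$ in every $C^m(\overline\Omega)$. So along a subsequence, $(\alpha,\gamma)$ converges in $[0,\infty]\times[0,C]$, and $u_1,\dots,u_j$ converge to orthonormal eigenfunctions of the limiting problem. When $\alpha\to\infty$ this is a Dirichlet problem, since $|u_i|\le C/\alpha$ on $\partial\Omega$.

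The limit of $u_1$ is nonnegative, so its eigenvalue is the principal one, which is simple. This rules out $\lambda_2-\lambda_1\to0$. If $\alpha\to\infty$ and $\gamma\to0$, the $j$ orthonormal limits force $\lim\lambda_j\ge\lambda_j^D$. Hence $\lambda_j\to\lambda_j^D$, and the convergence of simple eigenfunctions follows. ∎
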